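# The Convergence Rate of Accelerated Proximal Gradient Methods with Irregular Momentum for Convex Composite Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang proved that the multiobjective accelerated proximal gradient method with the history-dependent rule $t_{k+1}=\sqrt{t_k^2-a_kt_k+b_k}+1/2$ has merit rate $u_0(x^k)=o(k^{-2})$ if $a_k$ converges in $(0,1)$. We remove the convergence requirement. It suffices that the averages of $a_k$ stay away from $1$ and that $a_k$ stay away from $0$ on a set of lower density greater than $1/3$. The first condition is necessary. The same theorem covers arbitrary momentum coefficients $\beta_k\in[0,1]$ with $\liminf k(1-\beta_k)>3$ and bounded sums of $1-\beta_k$ over dyadic blocks. The conclusions are also stronger. We prove $\sum_k\sqrt{u_0(x^k)}<\infty$, which is optimal, convergence of the iterates to a weak Pareto point along a path of finite length, and an $O(\ell R/k^2)$ bound without a trajectory-dependent correction.

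**Keywords:** composite multiobjective optimization, accelerated proximal gradient method, history-dependent momentum, merit function.

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x)),\qquad F_i=f_i+g_i, \tag{1}$$
where $f_i$ is convex with an $L_i$-Lipschitz gradient and $g_i$ is proper, closed and convex. The accelerated method of Tanabe, Fukuda and Yamashita [2, 3] takes a multiobjective proximal gradient step from $x^k+\beta_k(x^k-x^{k-1})$. Progress is measured by a merit value $U_k$, which is the objective gap when $m=1$. We ask how irregular $\beta_k$ can be if the accelerated rate is to survive.

For one objective, FISTA has rate $O(k^{-2})$ [7]. With $\beta_k=(k-1)/(k+\alpha-1)$ and $\alpha>3$, the iterates converge [8] and the rate is $o(k^{-2})$ [9]. No prescribed divergent factor can be gained over $k^{-2}$ [13]. Attouch and Cabot [10] treat general coefficients in Hilbert spaces through the clock $t_k=1+\sum_{i\ge k}\prod_{j=k}^i\beta_j$. They obtain $O(t_k^{-2})$ when
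$$t_{k+1}^2-t_k^2\le\rho\,t_{k+1} \tag{2}$$
holds with $\rho=1$, and a little-$o$ rate when $\rho<1$.

For several objectives, Zhang and Yang [5] studied the little-$o$ rate for $\alpha>3$. Building on [11, 12], Yin [6] proved convergence of the iterates for a smooth variant with constant parameters and bounded level sets. The closest result is due to Huang [1], who lets the parameters of the root rule of [4] depend on the trajectory:
$$t_1=1,\quad t_{k+1}=\sqrt{t_k^2-a_kt_k+b_k}+\tfrac12,\quad \beta_k=\frac{t_k-1}{t_{k+1}},\qquad 0\le a_k<1,\quad \tfrac{a_k^2}4\le b_k\le\tfrac14. \tag{3}$$
Assuming $a_k\to\bar a\in(0,1)$, Theorem 5.1 of [1] gives bounded iterates, $\sum k\|x^k-x^{k-1}\|^2<\infty$, $U_k=o(k^{-2})$ and $\|x^k-x^{k-1}\|=o(k^{-1})$. Its finite bound contains a correction that depends on the trajectory, and convergence of the iterates in this regime is left as future work.

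The proof in [1] needs a dissipation coefficient that is eventually positive, and this can fail when $a_k$ oscillates. We work instead on long windows of iterations. The danger is that an adaptive rule may apply its damping only when the velocity is small. We show that, asymptotically, the kinetic energy is at most three times its local mean. It is therefore enough that every evenly spread third of the iterations carries sufficient damping.

Our contributions are as follows.

- **Weaker hypotheses.** For the root rule we need only that, for some $\kappa>0$,
$$\limsup_{N\to\infty}\frac1N\sum_{k\le N}a_k<1,\qquad \liminf_{N\to\infty}\frac{\#\{k\le N:a_k\ge\kappa\}}{N}>\frac13. \tag{4}$$
Thus $a_k$ may oscillate, and may vanish at most iterations. We also allow every $\beta_k\in[0,1]$ with
$$\liminf_{k\to\infty}k(1-\beta_k)>3,\qquad \sup_{K\ge1}\sum_{K\le k<2K}(1-\beta_k)<\infty. \tag{5}$$
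Condition (5) reaches beyond (2) even for $m=1$. For example, take $\beta_k=\max\{0,1-4/k\}$, reset to $0$ at powers of two. Its clock has $t_{2^j}=1$ and $t_{2^j+1}\asymp2^j$, so (2) fails for every $\rho$.
- **Stronger conclusions.** We prove $\sum\sqrt{U_k}<\infty$ and convergence of the iterates with finite length. The bounds on the length and on $\sum kU_k$ are uniform over histories and independent of $m$.
- **Optimality.** The first condition in (4) is necessary even for $O(k^{-2})$, and the summability of $\sqrt{U_k}$ cannot be improved.

| | Momentum | Merit values | Iterates |
|---|---|---|---|
| Huang [1] | (3) with $a_k\to\bar a\in(0,1)$ | $o(k^{-2})$ | bounded |
| This paper | (3) with (4), or any rule with (5) | $o(k^{-2})$ and $\sum\sqrt{U_k}<\infty$ | convergent, finite length |

Sections 2 and 3 state the assumptions and the method. Section 4 contains the estimates, Section 5 the main theorem, and Section 6 the lower bounds.

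## 2 Preliminaries

Let $X=\bigcap_i\operatorname{dom}g_i\ne\varnothing$. Fix $x^0\in X$ and $\ell>0$ with $\ell\ge\max_iL_i$. Vector inequalities are componentwise. The merit function is
$$u_0(x)=\sup_{z\in X}\min_i\{F_i(x)-F_i(z)\}\ge0,\qquad x\in X.$$
Its zeros form the weak Pareto set $X^*$. Put $\mathcal L_0=\{x\in X:F(x)\le F(x^0)\}$. We keep the geometric hypothesis of [1].

**Assumption 2.1.** For each $x\in\mathcal L_0$ some $p\in X^*$ satisfies $F(p)\le F(x)$, and
$$R=\sup_{\xi\in F(X^*\cap\mathcal L_0)}\ \inf_{F(z)=\xi}\|z-x^0\|^2<\infty.$$

Projecting $x^0$ onto the closed set $\{z:F(z)\le F(x)\}$ shows that
$$\text{for each }x\in\mathcal L_0\text{ there is }z\in X\text{ with }F(z)\le F(x)\text{ and }\|z-x^0\|\le\sqrt R. \tag{6}$$

Write $\eta_k=1-\beta_k^2$. The following condition contains both (4) and (5).

**Assumption 2.2.** There are $A\ge1$, $\delta>0$ and integers $M\ge2$, $K_0\ge1$ such that, for each integer $K\ge K_0$:

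- **(D1)** $\eta_K\ge1/(AK)$ and $\sum_{K\le k<MK}\eta_k\le A$.
- **(D2)** $\sum_{K\le k<MK}\omega_k\eta_k\ge2\log M+\delta$ for all weights $\omega_k\in[0,1]$ such that
$$\sum_{k\in I}\left(\omega_k-\tfrac13\right)\ge-\delta K\quad\text{for every interval of integers }I\subset[K,MK). \tag{7}$$

We call $A,\delta,M,K_0$ the *damping constants*.

## 3 Accelerated proximal gradient methods with irregular momentum

### 3.1 Subproblem and iteration

Set $x^{-1}=x^0$. For $k\ge0$, choose $\beta_k\in[0,1]$, possibly from the history, and compute
$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=\operatorname*{arg\,min}_z\Big\{\psi_k(z)+\frac\ell2\|z-y^k\|^2\Big\}, \tag{8}$$
where
$$\psi_k(z)=\max_i\{f_i(y^k)+\langle\nabla f_i(y^k),z-y^k\rangle+g_i(z)-F_i(x^k)\}.$$
The subproblem is proper, closed and strongly convex, so it has a unique solution in $X$. We write
$$v^k=x^k-x^{k-1},\quad q_k=\frac\ell2\|v^k\|^2,\quad U_k=u_0(x^k),\quad \sigma_k(z)=\min_i\{F_i(x^k)-F_i(z)\}.$$

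### 3.2 Admissible momentum rules

**Proposition 3.1.** Assumption 2.2 holds in each of the following cases, with damping constants depending only on the constants named.

(i) The rule is (3), and there are $\kappa>0$ and $k_0$ such that, for all $N\ge k_0$,
$$\sum_{k\le N}a_k\le(1-\kappa)N,\qquad \#\{k\le N:a_k\ge\kappa\}\ge(\tfrac13+\kappa)N.$$

(ii) There are $\alpha>3$, $A_0$ and $k_0$ such that, for all $K\ge k_0$,
$$0\le\beta_K\le1-\alpha/K,\qquad \sum_{K\le k<2K}(1-\beta_k)\le A_0.$$

*Proof.* We use Abel summation in this form: if all partial sums of $c_K,c_{K+1},\dots,c_N$ are at least $-H$, and $w_k\ge0$ is nonincreasing, then $\sum c_kw_k\ge-Hw_K$.

(i) Completing the square in (3) gives
$$t_{k+1}-t_k=\frac{1-a_k}2+\rho_k,\qquad 0\le\rho_k\le\frac1{4t_k}. \tag{9}$$
Hence $t_k$ increases, and $\kappa k/2\le t_k\le k$ for $k>k_0$. Since $1-\beta_k=(1+t_{k+1}-t_k)/t_{k+1}$, we get $1/(2k)\le\eta_k\le8/(\kappa k)$. Thus (D1) holds for any $M$, with $A=8M/\kappa$ and $K_0=k_0+1$. Also, with constants depending only on $\kappa$,
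$$\eta_k=\frac{3-a_k}{t_{k+1}}+O(k^{-2}),\qquad 2\log\frac{t_{k+1}}{t_k}=\frac{1-a_k}{t_{k+1}}+O(k^{-2}).$$

Take $\delta=1$ and weights satisfying (7). Let $\chi_k$ be the indicator of $a_k\ge\kappa$. Because $a_k(1-\omega_k)\ge\kappa(\chi_k-\omega_k)$,
$$\omega_k\eta_k-2\log\frac{t_{k+1}}{t_k}\ge\frac{c_k+\kappa^2}{t_{k+1}}-O(k^{-2}),$$
where $c_k=(3-\kappa)(\omega_k-\frac13)+\kappa(\chi_k-\frac13-\kappa)$. The partial sums of $c_k$ starting at $K$ are at least $-4K$, so $\sum_{K\le k<MK}c_k/t_{k+1}\ge-8/\kappa$. Using $t_{MK}/t_K\ge\kappa M/2$ and $t_{k+1}\le2k$, we obtain
$$\sum_{K\le k<MK}\omega_k\eta_k\ge\Big(2+\frac{\kappa^2}2\Big)\log M-C_\kappa,$$
with $C_\kappa$ independent of $M$. A large $M$ gives (D2).

(ii) Take $M=2$. Condition (D1) follows from $1-\beta_k\le\eta_k\le2(1-\beta_k)$. Since $\eta_k\ge2\alpha/k-\alpha^2/k^2$, Abel summation gives
$$\sum_{K\le k<2K}\omega_k\eta_k\ge\frac{2\alpha}3\log2-2\alpha\delta-\frac{\alpha^2}K.$$
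This is at least $2\log2+\delta$ for small $\delta$ and large $K$. ∎

## 4 Key inequalities and energy function

Dividing the objectives by $\ell$ and replacing $\ell$ by $1$ changes neither the iterates nor $R$. **In this section and in all later proofs, $\ell=1$.** Define
$$e_i^k=F_i(x^k)+q_k,\qquad V_k(z)=\min_i\{e_i^k-F_i(z)\}=\sigma_k(z)+q_k,$$
$$Z_k=\{z\in X:F(z)\le e^k\},\qquad Q(K,N)=\sum_{K\le k<N}\eta_kq_k.$$
Each $Z_k$ is closed and convex and contains $x^k$.

The first two estimates below are standard; see [3] and [1, Theorem 4.1]. The third is a version of the usual distance inequality for inertial methods [19].

**Lemma 4.1.** For $k\ge0$ and $z\in X$,
$$e_i^{k+1}\le e_i^k-\eta_kq_k,\qquad \sigma_{k+1}(z)\le\tfrac12\|y^k-z\|^2-\tfrac12\|x^{k+1}-z\|^2. \tag{10}$$
If $Z\subset X$ is nonempty and closed and $h_k=\frac12\operatorname{dist}(x^k,Z)^2$, then
$$h_{k+1}-2h_k+h_{k-1}+\inf_ZV_{k+1}\le2q_k+q_{k+1}+\eta_k|h_k-h_{k-1}|. \tag{11}$$

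*Proof.* The descent lemma gives
$$\max_i\{F_i(x^{k+1})-F_i(x^k)\}\le\psi_k(x^{k+1})+\tfrac12\|x^{k+1}-y^k\|^2,$$
and convexity gives $\psi_k(z)\le-\sigma_k(z)$. By strong convexity of the subproblem,
$$\max_i\{F_i(x^{k+1})-F_i(x^k)\}+\sigma_k(z)\le\tfrac12\|y^k-z\|^2-\tfrac12\|x^{k+1}-z\|^2.$$
The choice $z=x^k$ yields the first estimate. The left side is at least $\sigma_{k+1}(z)$, which yields the second.

Now let $z$ be a point of $Z$ nearest to $x^k$. Then
$$\tfrac12\|y^k-z\|^2=(1+\beta_k)h_k-\tfrac{\beta_k}2\|x^{k-1}-z\|^2+\beta_k(1+\beta_k)q_k\le h_k+\beta_k(h_k-h_{k-1})+2q_k.$$
Insert this in (10), and use $\frac12\|x^{k+1}-z\|^2\ge h_{k+1}$ and $0\le1-\beta_k\le\eta_k$. ∎

In particular, $\mathcal L_0=Z_0\supset Z_1\supset\cdots$, and
$$V_k(z)\ge V_N(z)+Q(k,N)\qquad(k\le N). \tag{12}$$

Taking a later iterate as the comparison point limits the peaks of the kinetic energy.

**Lemma 4.2.** Let $0\le K<N$, $r=N-K$ and $\Gamma=\sum_{K<k<N}\eta_k$. Then
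$$\frac{r(r-3)}2\,q_N\le3\sum_{K<k\le N}(k-K)q_k+4r\Gamma\sum_{K<k\le N}q_k. \tag{13}$$

*Proof.* Use (11) with $Z=\{x^N\}$, multiply by $j=k-K$, and sum over $K<k<N$. Since $h_N=0$ and $h_{N-1}=q_N$, the second differences sum to $h_K-rq_N\ge-rq_N$. By (12), $V_{k+1}(x^N)\ge q_N+Q(k+1,N)$. Hence
$$\sum_{K<k<N}jV_{k+1}(x^N)\ge\frac{r(r-1)}2q_N+\sum_{K<k<N}\frac{j(j-1)}2\eta_kq_k.$$
The terms $2q_k+q_{k+1}$ contribute at most the first term on the right of (13).

Put $D=\sum_{K<k\le N}\|v^k\|$. Then
$$j|h_k-h_{k-1}|\le jD\|v^k\|\le\frac{j(j-1)}2q_k+2D^2.$$
For $j=1$ this holds because $\|v^k\|\le D$. For $j\ge2$ it follows from $jD\|v^k\|\le j^2q_k/4+2D^2$. The terms containing $\eta_kq_k$ cancel, and $D^2\le2r\sum_{K<k\le N}q_k$ gives (13). ∎

For an integer $K\ge1$, set
$$E(K)=\max_{K\le k\le MK}q_k,\qquad s(K)=K\sqrt{E(K)}.$$
In the next two lemmas Assumption 2.2 is in force, and all constants depend only on the damping constants.

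**Lemma 4.3.** There are $G\ge1$ and $K_1\ge K_0$ such that
$$E(MK)\le G\,Q(K,MK)\le GA\,E(K)\qquad(K\ge K_1).$$

*Proof.* The second inequality follows from (D1). For the first, put $A_1=4(3+8A)$ and $\Sigma_N=\sum_{K<k\le N}q_k$, and let $K\ge\max\{K_0,2A_1\}$.

For $MK\le N\le M^2K$ we have $r\ge K$ and $\Gamma\le2A$ in (13), so $q_N\le A_1\Sigma_N/K$. It follows that $\Sigma_N\le(1+2A_1/K)\Sigma_{N-1}$, and therefore $\Sigma_N\le e^{2A_1M^2}\Sigma_{MK-1}$. By (D1), $\Sigma_{MK-1}\le AMK\,Q(K,MK)$. Take $G=AA_1Me^{2A_1M^2}$. ∎

The next lemma is the central step. Over a long window, either $s$ is halved, or some iterate lies far from the final level set.

**Lemma 4.4.** There are an integer power $T>1$ of $M$, an integer $K_*\ge K_1$ and $\varepsilon>0$ such that, for $K\ge K_*$,
$$s(TK)>\tfrac12s(K)\quad\Longrightarrow\quad\max_{K\le k\le TK}\operatorname{dist}(x^k,Z_{TK})\ge\varepsilon s(K)>0.$$

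*Proof.* Fix an integer $P\ge3$ with $16GM^4e^{-\delta(P-2)}\le1$, and put $T=M^P$. By Lemma 4.3, the premise forces $s(K)>0$.

Suppose that no $\varepsilon$ and $K_*$ work. Then there are problems and runs indexed by $\nu$, all with the same damping constants, and integers $K=K_\nu\to\infty$ such that, with $N=TK$ and $E=E(K)>0$,
$$E(N)>\frac{E}{4T^2},\qquad\max_{K\le k\le N}\operatorname{dist}(x^k,Z_N)=o(K\sqrt E). \tag{14}$$
Put $W_k=Q(k,N)$ and $\omega_k=\min\{1,q_k/W_k\}$, with $\omega_k=1$ if $W_k=0$. Then
$$q_k=\omega_k\max\{q_k,W_k\},\qquad W_{k+1}=W_k-\eta_kq_k\le e^{-\omega_k\eta_k}W_k. \tag{15}$$
We will show that these weights satisfy (7).

On $[1,T)$ define
$$q^\nu(t)=\frac{q_{\lfloor tK\rfloor}}E,\quad W^\nu(t)=\frac{W_{\lfloor tK\rfloor}}E,\quad\omega^\nu(t)=\omega_{\lfloor tK\rfloor},\quad\Gamma^\nu(t)=\sum_{K\le k<tK}\eta_k.$$
These functions are uniformly bounded by Lemma 4.3 and (D1). Pass to a subsequence along which $q^\nu\to\bar q$ and $\omega^\nu\to\bar\omega$ weak-* in $L^\infty$. By Helly's selection theorem, we may also assume that the monotone functions $W^\nu$ and $\Gamma^\nu$ converge pointwise to $W$ and $\Gamma$.

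*Step 1: $W\le3\bar q$ almost everywhere.* Let $\chi\in C_c^2(1,T)$ be nonnegative. Use (11) with $Z=Z_N$, multiply by $\chi(k/K)$, and sum over $K<k<N$. By (14),
$$h_k=o(K^2E),\qquad |h_k-h_{k-1}|=o(KE)$$
uniformly in this range. After two summations by parts, the second differences contribute $O(K)$ terms of size $O(K^{-2})h_k$, hence $o(KE)$. The last term of (11) also contributes $o(KE)$, since $\sum_{K\le k<N}\eta_k\le PA$. By (12), $\inf_{Z_N}V_{k+1}\ge W_{k+1}$. Dividing by $KE$ and passing to the limit gives $\int\chi W\le3\int\chi\bar q$.

*Step 2: $\limsup_\nu q^\nu\le3\bar q$ almost everywhere.* Let $t\in(1,T)$ be a Lebesgue point of $\bar q$ and a continuity point of $\Gamma$. For $0<\rho<t-1$, apply (13) with endpoints $\lfloor(t-\rho)K\rfloor$ and $\lfloor tK\rfloor$. In the limit,
$$\limsup_\nu q^\nu(t)\le\frac6{\rho^2}\int_{t-\rho}^t(u-t+\rho)\bar q(u)\,du+\frac{8(\Gamma(t)-\Gamma(t-\rho))}{\rho}\int_{t-\rho}^t\bar q(u)\,du.$$
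The right side tends to $3\bar q(t)$ as $\rho\downarrow0$.

*Step 3: $\bar\omega\ge1/3$ almost everywhere on $(1,T/M)$.* By (15),
$$q^\nu\le3\bar q\,\omega^\nu+\big(\max\{q^\nu,W^\nu\}-3\bar q\big)^+.$$
The last term is bounded and tends to zero almost everywhere, by Steps 1 and 2. Taking weak-* limits gives $\bar q\le3\bar q\,\bar\omega$. Lemma 4.3 and (14) give $W_{N/M}\ge E(N)/G>E/(4GT^2)$. Thus $3\bar q\ge W>0$ almost everywhere on $(1,T/M)$, and we may divide by $\bar q$ there.

*Step 4: contradiction.* The primitives of $\omega^\nu$ are $1$-Lipschitz and converge pointwise, hence uniformly. So for large $\nu$,
$$\sum_{k\in I}(\omega_k-\tfrac13)\ge-\delta K\quad\text{for all intervals of integers }I\subset[K,N/M).$$
Condition (D2) therefore applies on $[M^iK,M^{i+1}K)$ for $1\le i\le P-2$. With (15), it gives
$$W_{N/M}\le(M^{-2}e^{-\delta})^{P-2}\,W_{MK}.$$
Since $\bar q\le1$ on $(1,M)$ and $W$ is nonincreasing, Step 1 gives $W(M)\le3$. Hence $W_{MK}\le4E$ for large $\nu$, and
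$$E(N)\le GW_{N/M}\le4GM^4e^{-\delta(P-2)}\frac{E}{T^2}\le\frac E{4T^2}.$$
This contradicts (14). ∎

To sum the distances supplied by Lemma 4.4, we need two auxiliary facts from convex geometry. Their proofs adapt the mean-width method of Manselli and Pucci [16]; see also [17]. Induction on the dimension is used for a related problem in [18].

**Lemma 4.5.** For each integer $d\ge0$ and each $c\in(0,1]$ there is $\theta\in(0,c)$ with the following property. Let $J\ge1$ and $\tau_0<\dots<\tau_J$. Let $p_0,\dots,p_J\in\mathbb R^d$ satisfy $\|p_i-p_j\|\le|\tau_i-\tau_j|$. Let $u_0,\dots,u_{J-1}$ lie in the closed unit ball $\mathbb B$, and put
$$\varphi_j(z)=\langle u_j,z-p_j\rangle+c(\tau_{j+1}-\tau_j).$$
If $\varphi_j(p_l)\le\theta(\tau_l-\tau_j)$ for all $j<l$, then
$$\mu:=\max_{i,j}\varphi_j(p_i)\ge\theta(\tau_J-\tau_0).$$

*Proof.* For $d=0$ take $\theta=c/2$. The hypothesis then fails at $l=j+1$, so there is nothing to prove. Let $d\ge1$, let $\vartheta$ be the constant for $d-1$, and set
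$$\theta=\frac{\vartheta}{96}\min\Big\{1,\frac{(\vartheta^2/(32d))^d}{\operatorname{vol}\mathbb B}\Big\}.$$
We may assume $\tau_0=0$. Note that $\mu\ge\varphi_0(p_0)>0$.

Call an index block $[a,b)$ *flat* if some unit vector $w$ satisfies $|\langle u_j,w\rangle|\le\vartheta/2$ for $a\le j<b$. Projecting the data of such a block onto $w^\perp$ changes $\varphi_j(p_l)$ by at most $\frac\vartheta2|\tau_l-\tau_j|$. The induction hypothesis applies to the projected data and yields
$$\varphi_j(p_i)\ge\tfrac\vartheta2(\tau_b-\tau_a)\quad\text{for some }i\in[a,b],\ j\in[a,b). \tag{16}$$

Partition $[0,J)$ from the left into shortest nonflat blocks, followed by at most one flat block. Consider a nonflat block $[a,b)$ of this partition, of length $\lambda=\tau_b-\tau_a$. If $\tau_{b-1}-\tau_a\ge\lambda/2$, apply (16) to $[a,b-1)$. Otherwise $\varphi_{b-1}(p_{b-1})\ge c\lambda/2$. In both cases
$$\varphi_j(p_i)\ge\vartheta\lambda/4\quad\text{for some }i\in[a,b],\ j\in[a,b).$$

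Since the block is not flat, we can choose $j_1,\dots,j_d\in[a,b)$ successively so that each $u_{j_r}$ is at distance more than $\vartheta/2$ from the span of its predecessors. Consider the affine functions
$$\varphi=\tfrac12\varphi_j+\sum_{r=1}^d\pi_r\varphi_{j_r},\qquad0\le\pi_r\le\frac{\vartheta}{16d}.$$
Their slopes fill a subset of $\mathbb B$ of volume at least $(\vartheta^2/(32d))^d$. The coefficients sum to at most $1$, and $\varphi_{j_r}(p_i)\ge-\lambda$. Hence
$$\varphi(p_i)\ge\frac{\vartheta\lambda}{16},\qquad\varphi(p_l)\le\theta(\tau_l-\tau_a)\ \ (l\ge b),\qquad\varphi(p_l)\le\mu\ \ (0\le l\le J). \tag{17}$$

Define
$$H_k(u)=\max_{l\ge k}\{\langle u,p_l\rangle-\theta\tau_l\},\qquad\widetilde H_k=\max\{H_k,\,H_0-\mu-\theta\tau_J\}.$$
Then $\widetilde H_k$ is nonincreasing in $k$, and $\widetilde H_0-\widetilde H_J\le\mu+\theta\tau_J$. If $u$ is the slope of $\varphi$, then (17) gives
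$$\widetilde H_a(u)+\varphi(0)\ge\frac{\vartheta\lambda}{16}-\theta\tau_b,\qquad\widetilde H_b(u)+\varphi(0)\le-\theta\tau_a.$$
So $\widetilde H_a(u)-\widetilde H_b(u)\ge\vartheta\lambda/32$, and the mean of $\widetilde H_a-\widetilde H_b$ over $\mathbb B$ is at least $3\theta\lambda$.

Sum this over the nonflat blocks. By (16), the length $\lambda'$ of a final flat block satisfies $3\theta\lambda'\le\mu$. We obtain $3\theta\tau_J\le2\mu+\theta\tau_J$, as required. ∎

**Lemma 4.6.** Let $\Lambda\ge1$, let $\bar z,p_0,\dots,p_J\in\mathbb R^n$, and put $Y_j=\operatorname{conv}\{\bar z,p_j,\dots,p_J\}$. If
$$0<\|p_{j+1}-p_j\|\le\Lambda\operatorname{dist}(p_j,Y_{j+1})\qquad(0\le j<J),$$
then $\sum_{j<J}\|p_{j+1}-p_j\|\le C(n,\Lambda)\|p_0-\bar z\|$.

*Proof.* We may assume $J\ge1$ and $\bar z=0$. Put $\tau_0=\|p_0\|>0$ and $\tau_{j+1}=\tau_j+\|p_{j+1}-p_j\|$. Then $\|p_j\|\le\tau_j$ and $\tau_{j+1}\le(1+\Lambda)\tau_j$.

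Let $u_j$ be the unit vector pointing to $p_j$ from its projection on $Y_{j+1}$. With $c=1/\Lambda$, the function $\varphi_j$ of Lemma 4.5 is $1$-Lipschitz and nonpositive on $Y_{j+1}$. Thus that lemma applies to every block of indices.

Set $i_0=0$, and let $i_{r+1}$ be the first index with $\tau_{i_{r+1}}\ge2\tau_{i_r}$, as long as one exists. Lemma 4.5 on $[i_r,i_{r+1}]$ gives a point $z_r=p_i$ of this block with
$$\operatorname{dist}(z_r,Y_{i_{r+1}})\ge\theta\tau_{i_r}.$$
Necessarily $i<i_{r+1}$, so $\|z_r\|\le2\tau_{i_r}$. For $r'>r$, the point $(\tau_{i_r}/\tau_{i_{r'}})z_{r'}$ lies in $Y_{i_{r+1}}$. Hence the points $z_r/\tau_{i_r}$ are $\theta$-separated in the ball of radius $2$, and there are at most $H=(1+4/\theta)^n$ of them. Since $\tau_{i_{r+1}}\le(2+2\Lambda)\tau_{i_r}$, we conclude that $\tau_J\le2(2+2\Lambda)^H\tau_0$. ∎

## 5 Convergence rate for irregular momentum

**Theorem 5.1.** Let $(x^k)$ be generated by (8) under Assumptions 2.1 and 2.2. There is a constant $C$, depending only on $n$ and the damping constants, such that the following hold.

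(i) $\sum_{k\ge1}\|v^k\|\le C\sqrt R$, and $x^k$ converges to a weak Pareto point.

(ii) $\sum_{k\ge1}k(U_k+q_k)\le C\ell R$. Moreover,
$$U_N+q_N\le\frac{4C\ell R}{N^2}\quad(N\ge1),\qquad U_k=o(k^{-2}),\qquad\|v^k\|=o(k^{-1}).$$

(iii) The nonincreasing sequence $U_k+q_k$ satisfies $\sum_{k\ge1}\sqrt{U_k+q_k}<\infty$.

*Proof.* Below, $C$ denotes constants depending only on $n$ and the damping constants.

*Step 1: initial estimates.* By (6), each $Z_k$ meets the closed ball of radius $\sqrt R$ about $x^0$. Compactness gives $\bar z\in\bigcap_kZ_k$ with $\|\bar z-x^0\|\le\sqrt R$.

Apply (6) to $x^{k+1}$ and insert the resulting $z$ in (10). Since $\sigma_{k+1}(z)\ge0$, we get $\|x^{k+1}-x^0\|\le\|y^k-x^0\|+2\sqrt R$. By induction,
$$\|x^k-x^0\|\le(3^k-1)\sqrt R. \tag{18}$$

Put $N_j=K_*T^j$ and $s_j=s(N_j)$. Then $s_0\le C\sqrt R$ by (18). Lemma 4.3 gives $B\ge1$, depending only on the damping constants, such that
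$$s_{j+1}\le Bs_j,\qquad\|v^k\|\le\frac{Bs_j}{N_{j+1}}\quad(N_j\le k\le N_{j+1}). \tag{19}$$
In particular, the path from $x^{N_j-1}$ to $x^{N_{j+1}}$ has length at most $Bs_j$.

*Step 2: length.* Call $j$ *active* if $s_{j+1}>s_j/2$. If no index is active, then $\sum s_j\le2s_0$. Otherwise list the active indices as $j_0<j_1<\cdots$. Summing geometric series gives
$$\sum_{j\le j_0}s_j\le2s_0,\qquad\sum_{j_r\le j\le j_{r+1}}s_j\le(1+2B)s_{j_r}, \tag{20}$$
where $j_{r+1}=\infty$ if $j_r$ is the last active index.

Lemma 4.4 provides an iterate $p_r$, with index in $[N_{j_r},N_{j_r+1}]$, such that
$$\operatorname{dist}(p_r,Z_{N_{j_r+1}})\ge\varepsilon s_{j_r}>0.$$
The convex set $Z_{N_{j_r+1}}$ contains $\bar z$ and all $p_{r'}$ with $r'>r$. By (19) and (20), $\|p_{r+1}-p_r\|\le B(1+2B)s_{j_r}$. Thus Lemma 4.6 applies to each finite list $p_0,\dots,p_J$, with $\Lambda=\max\{1,B(1+2B)/\varepsilon\}$. It gives
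$$\varepsilon\sum_{r\le J}s_{j_r}\le\sum_{r<J}\|p_{r+1}-p_r\|+\|p_J-\bar z\|\le C\|p_0-\bar z\|.$$
Also $\|p_0-\bar z\|\le\|x^{N_0}-\bar z\|+2Bs_0\le C\sqrt R$. With (20), we conclude that
$$\sum_{j\ge0}s_j\le C\sqrt R. \tag{21}$$
The length bound follows from (18), (19) and (21). In particular, $x^k$ converges to some $\bar x$.

*Step 3: merit bound.* Fix $z\in X$ and sum (11), with $Z=\{z\}$, over $N_j\le k<N_{j+1}$. The second differences telescope, $\sum\eta_k\le A\log_MT$, and $V_{k+1}(z)\ge V_{N_{j+1}}(z)$. By (19),
$$|h_k-h_{k-1}|\le\frac{Bs_j}{N_{j+1}}\big(Bs_j+\|x^{N_{j+1}}-z\|\big)\qquad(N_j\le k\le N_{j+1}).$$
The sum has at least $N_{j+1}/2$ terms, so
$$N_{j+1}^2V_{N_{j+1}}(z)\le Cs_j\big(s_j+\|x^{N_{j+1}}-z\|\big). \tag{22}$$

Let $\overline V_k=U_k+q_k=\sup_zV_k(z)$, which is nonincreasing by (12). Only points with $\sigma_k(z)\ge0$ matter in this supremum, and they lie in $\mathcal L_0$. By (6), the supremum may therefore be restricted to $\|z-x^0\|\le\sqrt R$. Then (10) and (18) give $\overline V_1\le3R$, while (22) and Step 2 give $N_{j+1}^2\overline V_{N_{j+1}}\le C\sqrt R\,s_j$. Hence
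$$\sum_{k\ge1}k\overline V_k\le N_1^2\overline V_1+\sum_{j\ge0}N_{j+2}^2\overline V_{N_{j+1}}\le CR.$$
The rest of (ii) follows from $N^2\overline V_N\le4\sum_{N/2\le k\le N}k\overline V_k$. Lower semicontinuity gives $\bar x\in\mathcal L_0$ and $u_0(\bar x)\le\liminf U_k=0$, which completes (i).

*Step 4: summability of the square roots.* Here we need comparison points close to the iterate. Constants denoted $C'$ may depend on the problem and the run.

The limits $c_i=\lim_ke_i^k\ge F_i(\bar z)$ are finite. For $z\in X$ put $I(z)=\{i:F_i(z)\ge c_i\}$. For each of the finitely many sets $I$ arising in this way, fix $z_I\in X$ with $I(z_I)=I$. Choose $b\in(0,1]$ so that, for all these sets,
$$c_i-F_i(z_I)\ge b\quad(i\notin I),\qquad c_i-F_i(z_I)\ge-1/b\quad(i\in I).$$
Write
$$\hat x^j=x^{N_{j+1}},\qquad w_j=\overline V_{N_{j+1}},\qquad d_i^j=e_i^{N_{j+1}}-c_i.$$
Both $w_j$ and $d_i^j$ are nonincreasing in $j$ and tend to zero. When $d_i^j>0$, let $l(i,j)$ be the first $l>j$ with $d_i^l\le d_i^j/2$, and put $S_{ij}=\sum_{r=j}^{l(i,j)}s_r$.

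Take a large $j$ with $w_j>0$. Choose $z$ with $V_{N_{j+1}}(z)\ge w_j/2$, and let $I=I(z)$. Then $d_i^j\ge w_j/2$ for $i\in I$. Define
$$z'=\hat x^j+\sum_{i\in I}\frac{w_j}{4md_i^j}\big(\hat x^{l(i,j)}-\hat x^j\big)+\frac{bw_j}{16m}\big(z_I-\hat x^j\big).$$
For large $j$ this is a convex combination. For every $i$ and $l\ge j$,
$$e_i^{N_{j+1}}-F_i(\hat x^l)\ge d_i^j-d_i^l\ge0.$$
By convexity, $e_i^{N_{j+1}}-F_i(z')$ is therefore at least $w_j/(8m)-w_j/(16m)$ for $i\in I$, and at least $b^2w_j/(16m)$ for $i\notin I$. Thus $V_{N_{j+1}}(z')\ge b^2w_j/(16m)$.

Since $\|\hat x^{l(i,j)}-\hat x^j\|\le BS_{ij}$ and the iterates are bounded, (22) gives
$$N_{j+1}^2w_j\le C's_j\Big(s_j+w_j\sum_{i\in I}\frac{S_{ij}}{d_i^j}+w_j\Big).$$
For large $j$ the last term is absorbed on the left. Using $s_j\le S_{ij}$, we find that either
$$N_{j+1}\sqrt{w_j}\le C's_j,$$
or, for some $i$,
$$0<w_j\le2d_i^j\quad\text{and}\quad N_{j+1}\sqrt{d_i^j}\le C'S_{ij}. \tag{23}$$

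By (21), the indices of the first kind contribute a finite amount to $\sum_jN_{j+1}\sqrt{w_j}$. For the others, fix $i$ and group the indices satisfying (23) by the integer $r$ with $2^{-r-1}<d_i^j\le2^{-r}$. Each nonempty group is finite; let $j(r)$ be its largest element. Since $N_j$ grows geometrically, the group contributes at most $C'S_{i,j(r)}$.

If $r'\ge r+2$, then $d_i^{j(r')}<d_i^{j(r)}/2$, so $l(i,j(r))\le j(r')$. Hence each index lies in at most four of the intervals $[j(r),l(i,j(r))]$, and $\sum_rS_{i,j(r)}\le4\sum_js_j$. Summing over $i$ gives $\sum_jN_{j+1}\sqrt{w_j}<\infty$. Monotonicity of $\overline V_k$ now yields (iii). ∎

**Corollary 5.2.** Under Assumption 2.1, all conclusions of Theorem 5.1 hold for every history of the root rule (3) satisfying (4), in particular when $a_k\to\bar a\in(0,1)$. They also hold for every $\beta_k\in[0,1]$ satisfying (5). The constant $C$ depends only on $n$ and the constants in Proposition 3.1.

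*Proof.* Condition (4) gives case (i) of Proposition 3.1, after decreasing $\kappa$ if necessary. Condition (5) gives case (ii). ∎

**Remark 5.3.** The constant $C$ is not explicit, because Lemma 4.4 uses compactness. Its dependence on $n$ comes only from Lemma 4.6. If $\mathcal L_0$ has finite diameter $D$, then $R\le D^2$, and Lemma 4.4 and (19) give $s_{j+1}\le\max\{s_j/2,BD/\varepsilon\}$. In that case (22) yields $U_N\le C_0\ell D^2/N^2$, with $C_0$ independent of both $n$ and $m$.

## 6 Optimality of the rate

The examples below prescribe the subgradients and then recover the objective. This device is used by Siegel and Wojtowytsch [14] for gradient flow, and by Yang et al. [13] for rational momentum. The separated plateaus in part (ii) follow [13].

**Proposition 6.1.** Fix sequences $a_k,b_k$ as in (3), and let $m=n=\ell=1$.

(i) Suppose $\limsup N^{-1}\sum_{k\le N}a_k<1$. For every positive, nonincreasing, summable sequence $(\epsilon_k)$, some problem satisfying Assumption 2.1 has $\sqrt{U_k}\ge\epsilon_k$ for all $k\ge1$.

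(ii) Suppose $\limsup N^{-1}\sum_{k\le N}a_k=1$. Then some problem satisfying Assumption 2.1 has $\limsup k^2U_k=\infty$.

*Proof.* Let $\gamma_k>0$ be nonincreasing with $\sum t_k\gamma_k<\infty$. Put $w_1=\gamma_1$ and $w_{k+1}=\beta_kw_k+\gamma_{k+1}$. Multiplying by $t_{k+1}$ and summing gives
$$t_Nw_N+\sum_{k<N}w_k=\sum_{k\le N}t_k\gamma_k,$$
so $\sum w_k<\infty$. From (3) we have $t_{k+1}^2\le t_k^2+t_{k+1}\le t_k^2-t_k+2t_{k+1}$. This gives $w_k\ge t_k\gamma_k/2$ by induction.

Set $x^k=\sum_{j>k}w_j$ and $f=0$. Let $g$ be the continuous function that vanishes on $(-\infty,0]$, has slope $\gamma_k$ on $[x^k,x^{k-1}]$, and has slope $\gamma_1$ on $[x^0,\infty)$. It is convex and attains its minimum, so Assumption 2.1 holds. Since $y^k-x^{k+1}=\gamma_{k+1}\in\partial g(x^{k+1})$, iteration (8) generates $(x^k)$, and
$$U_k=\sum_{j>k}\gamma_jw_j\ge\frac12\sum_{k<j\le2k}t_j\gamma_j^2. \tag{24}$$

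(i) By (9), $ck\le t_k\le k$ for some $c>0$. Take $\gamma_k=\sqrt{8/c}\;\epsilon_{\lceil k/2\rceil}/k$. Then $\sum t_k\gamma_k<\infty$, and (24) gives $U_k\ge\epsilon_k^2$.

(ii) Either $t_k$ is bounded or $\rho_k\to0$ in (9). In both cases $\liminf t_k/k=0$. Choose increasing integers $k_i$, $i\ge1$, with $t_{2k_i}\le8^{-i}k_i$. Put
$$C_i=\sum_{k\le2k_i}t_k\le2\cdot8^{-i}k_i^2,\qquad\gamma_k=\sum_{i:\,2k_i\ge k}\frac{2^{-i}}{C_i}.$$
Then $\sum t_k\gamma_k=1$. Since $t_k$ increases, (24) gives $U_{k_i}\ge4^{-i}/(4C_i)\ge2^i/(8k_i^2)$. ∎

## 7 Conclusion

The little-$o$ merit rate of the multiobjective accelerated proximal gradient method does not require convergent momentum parameters. One condition on the distribution of the damping covers oscillating root parameters and the irregular coefficients in (5). It also gives bounds uniform over histories, convergence of the whole sequence, and the optimal summability $\sum\sqrt{U_k}<\infty$.

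The theorem does not cover the critical choice $a_k\equiv0$, for which the continuous-time trajectory can have infinite length [15]. We do not know whether the density $1/3$ in (4) can be replaced by any positive density.

## References

1. C. Huang, The convergence rate of accelerated proximal gradient methods with general inertial term for convex composite multiobjective optimization, arXiv:2611.06125.
2. H. Tanabe, E. H. Fukuda, N. Yamashita, Proximal gradient methods for multiobjective optimization and their applications, *Comput. Optim. Appl.* 72 (2019).
3. H. Tanabe, E. H. Fukuda, N. Yamashita, An accelerated proximal gradient method for multiobjective optimization, *Comput. Optim. Appl.* 86 (2023).
4. H. Tanabe, E. H. Fukuda, N. Yamashita, A globally convergent fast iterative shrinkage-thresholding algorithm with a new momentum factor for single and multi-objective convex optimization, arXiv:2205.05262.
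5. J. Zhang, X. Yang, The convergence rate of the accelerated proximal gradient algorithm for multiobjective optimization is faster than $O(1/k^2)$, arXiv:2312.06913.
6. Y. Yin, Point convergence analysis of the accelerated gradient method for multiobjective optimization: continuous and discrete, arXiv:2510.26382.
7. A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (2009).
8. A. Chambolle, C. Dossal, On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm", *J. Optim. Theory Appl.* 166 (2015).
9. H. Attouch, J. Peypouquet, The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$, *SIAM J. Optim.* 26 (2016).
10. H. Attouch, A. Cabot, Convergence rates of inertial forward-backward algorithms, *SIAM J. Optim.* 28 (2018).
11. U. Jang, E. K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, arXiv:2510.23513.
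12. R. I. Boţ, J. Fadili, D.-K. Nguyen, The iterates of Nesterov's accelerated algorithm converge in the critical regimes, arXiv:2510.22715.
13. Y. Yang, X. Dai, W. Deng, Y. Shi, F. Xu, T. Wu, No universal remainder rate for Chambolle–Dossal acceleration, arXiv:2609.31557.
14. J. W. Siegel, S. Wojtowytsch, A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces, arXiv:2310.17610.
15. E. K. Ryu, Nesterov flow may travel infinitely long to converge to a minimizer, arXiv:2604.06651.
16. P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata* 38 (1991).
17. A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.* 25 (2015).
18. E. Stepanov, Y. Teplitskaya, Self-contracted curves have finite length, *J. London Math. Soc.* 96 (2017).
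19. F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.* 9 (2001).
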